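\documentclass{article}
\usepackage[utf8]{inputenc}
\usepackage{amsmath,amsthm,amssymb}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}

\newcommand{\E}{\mathbb{E}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\clQ}{\mathcal{Q}}
\newcommand{\clH}{\mathcal{H}}
\newcommand{\Var}{\operatorname{Var}}
\newcommand{\tv}[2]{\|#1-#2\|_{\mathrm{TV}}}

\title{Finite de Finetti bounds from density estimation}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We bound the error in the finite de Finetti theorem by the risk in an i.i.d.\ estimation problem. Take an exchangeable vector of length $n$ on a standard Borel space. Suppose the law of one coordinate given the others lies in a family that is closed under mixtures and can be estimated from $s$ samples with relative entropy risk at most $c/(s+1)$, for all $s<n$. Then, for $k\le n/2$, the first $k$ coordinates are within $288\,ck^2/n^2$ of an i.i.d.\ mixture in relative entropy. This order is attained when the family contains an Assouad-type cube of dimension proportional to $c$. We deduce exact worst-case rates in dimension $d$, for $2\le k\le n/2$ and large $n$. The rate is $k^2n^{-1-1/(d+1)}$ when the variance times the Fisher information per coordinate is bounded by a sufficiently large constant. It is $k^2n^{-1-2\beta/(2\beta+d)}$ when the conditional densities on $[0,1]^d$ lie in a $\beta$-H\"older ball and are bounded below.
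\end{abstract}

\section{Exchangeability and estimation}

\noindent{\bf Finite exchangeability. }
A finite exchangeable vector need not be a mixture of independent and identically distributed (i.i.d.) vectors, but its short initial segments are close to such mixtures. Diaconis and Freedman~\cite{DF80} found that the quality of this approximation is different on finite alphabets and on general spaces. Gavalakis, Johnson and Kontoyiannis~\cite{GJK} describe the two regimes in relative entropy. For the first $k$ out of $n$ coordinates, the error is of order $ck^2/n^2$ on an alphabet of $c$ letters. On an arbitrary space it is of order $k^2/n$, whatever the size or dimension of the space. The second rate is attained by a random permutation of $n$ distinct points. That example has no regularity at all, so it says little about vectors with well-behaved densities.

\medskip
\noindent{\bf Density estimation. }
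The same two regimes occur in statistics. A distribution on $c$ letters can be estimated from $n$ independent samples with risk of order $c/n$, while a general distribution cannot be estimated uniformly well at all. Here the ground between the extremes is well understood. The work of Barron~\cite{Barron87}, Barron and Cover~\cite{BC} and Yang and Barron~\cite{YB} bounds the risk by the information needed to describe the unknown law. Assouad's method~\cite{Assouad} gives matching lower bounds for the usual smoothness classes.

\medskip
\noindent{\bf The question. }
In both regimes, the de Finetti error is $k^2/n$ times the estimation risk, capped at one. Is this a general principle? That is, if the conditional laws of an exchangeable vector belong to a family that is easy to estimate, must the vector be correspondingly close to a mixture?

We show that it must (Theorem~\ref{thm:main}), and that the resulting bound has the right order whenever the family contains a suitable cube of the kind used in Assouad's method (Theorem~\ref{thm:converse}). Section~\ref{s:smooth} derives the exact rates under Fisher information and H\"older constraints. For example, for real-valued coordinates with bounded variance and bounded Fisher information per coordinate, de Finetti's theorem holds for $k=o(n^{3/4})$ coordinates, in place of $k=o(n^{1/2})$. The exponent $3/4$ cannot be increased.

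\section{Earlier finite de Finetti bounds}

Throughout, $S$ is a standard Borel space and logarithms are natural. We write $X_i^j=(X_i,\ldots,X_j)$, $D$ for relative entropy and $I$ for mutual information. Total variation distance is normalised to lie in $[0,2]$. For an exchangeable vector $X_1^n$ with coordinates in $S$, let $P_k$ be the law of $X_1^k$. For a probability measure $\mu$ on the space of laws on $S$, let
$$M_{k,\mu}:=\int Q^k\,d\mu(Q).$$

\begin{theorem}[Stam~\cite{Stam}; Johnson, Gavalakis and Kontoyiannis~\cite{JGK}]
\label{thm:stam}
If $S$ has $c$ elements, there is a $\mu_n$ such that, for all $k\le n$,
$$D(P_k\|M_{k,\mu_n})\le\frac{(c-1)k(k-1)}{2(n-1)(n-k+1)}.$$
\end{theorem}

\begin{theorem}[Gavalakis, Johnson and Kontoyiannis~\cite{GJK}]
\label{thm:gjk}
For any $S$, there is a $\mu_n$ such that, for all $k\le n$,
$$D(P_k\|M_{k,\mu_n})\le\frac{k(k-1)}{2(n-k+1)}.$$
\end{theorem}

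The best bound valid on all spaces is $\log\big(n^k(n-k)!/n!\big)$, proved in~\cite{SAY} for discrete spaces and in~\cite{GJK} in general. See~\cite{YBD} for recent extensions to other distances and to quantum states.

In all these results $\mu_n$ is the law of the empirical measure of $X_1^n$. This choice cannot benefit from smoothness. If $X_1^n$ has a density, then on tuples with distinct entries $M_{k,\mu_n}$ equals $P_k$ multiplied by $n!/((n-k)!n^k)$. The error is then exactly $\log\big(n^k(n-k)!/n!\big)$, even when the $X_i$ are independent.

Berta, Gavalakis and Kontoyiannis~\cite{BGK} mix over conditional laws instead, following an idea used in~\cite{RT,BH}. Their bounds are of order $k^2/n$ times an information term, such as $H(X_1)$ on a discrete space. Their argument is the last step of our upper bound.

Errors of order $k^2/n^2$ on continuous spaces are known for particular models. These include orthogonally invariant vectors~\cite{DF87}, mean field Gibbs measures at high temperature~\cite{Lacker}, and exchangeable vectors observed through a sufficiently noisy channel~\cite{HNW}. Related results cover Orlicz balls~\cite{BW} and typical marginals of measures that need not be exchangeable~\cite{AL}. We know of no earlier result that relates the de Finetti error to estimation risk, or that gives the rates in Section~\ref{s:smooth}.

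\section{Estimation bounds in relative entropy}
\label{s:est}

An estimator $\hat Q$ maps a sample $Z_1^s$ measurably to a law on $S$. The minimax risk of a family $\clQ$ of laws is
$$R_s(\clQ):=\inf_{\hat Q}\sup_{Q\in\clQ}\E D\big(Q\|\hat Q(Z_1^s)\big),\qquad Z_1^s\sim Q^s .$$
We define the \emph{effective alphabet size} of $\clQ$ by
$$c_n(\clQ):=\max_{0\le s<n}\,(s+1)R_s(\clQ).$$
The name is explained by the following weighted form of the standard bound for Laplace's estimator.

\begin{lemma}
\label{lem:laplace}
Let $Q$ be a law on a countable set, and let $\omega_z\in(0,1]$ be weights with finite sum $\Omega$. Let $n_z$ be the number of occurrences of $z$ in $Z_1^s\sim Q^s$, and put $\hat Q(z)=(n_z+\omega_z)/(s+\Omega)$. Then
$$\E D(Q\|\hat Q)\le\frac{\Omega-1}{s+1}+\sum_zQ(z)\log\frac1{\omega_z}.$$
In particular, $c_n(\clQ)\le c-1$ for any family of laws on $c$ letters.
\end{lemma}

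\begin{proof}
Since $n_z+\omega_z\ge\omega_z(n_z+1)$,
$$D(Q\|\hat Q)\le\log\frac{s+\Omega}{s+1}+\sum_zQ(z)\log\frac1{\omega_z}+\sum_zQ(z)\log\frac{(s+1)Q(z)}{n_z+1}.$$
The binomial variable $n_z$ satisfies $\E[(s+1)Q(z)/(n_z+1)]\le1$. By Jensen's inequality, the last sum has nonpositive expectation.
\end{proof}

For larger families we use covering numbers.

\begin{theorem}[Yang and Barron~\cite{YB}]
\label{thm:yb}
Suppose there are $K$ laws such that every $Q\in\clQ$ satisfies $D(Q\|Q')\le\epsilon$ for one of them, $Q'$. Then $(s+1)R_s(\clQ)\le\log K+(s+1)\epsilon$ for all $s$. Hence $c_n(\clQ)\le\log K+n\epsilon$.
\end{theorem}

\noindent{\bf Cubes. }
Let $\pi$ be a law on $S$ and let $V=\{1,\ldots,N\}\times\{-1,1\}$. Let $\phi_v:S\to[0,1]$, $v\in V$, be measurable functions with $\phi_v\phi_{v'}=0$ for $v\ne v'$ and
$$\int\phi_v\,d\pi=p\ge\frac1n,\qquad\int\phi_v^2\,d\pi=\alpha p,\qquad v\in V.$$
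Put $\gamma=(np)^{-1/2}\le1$. The set of laws proportional to
\begin{equation}
\label{eq:cube}
\Big(1+\gamma\sum_{v\in V}\theta_v\phi_v\Big)\pi,\qquad\theta\in[-1,1]^V,
\end{equation}
will be called an \emph{$(N,\alpha)$-cube at sample size $n$}. It is convex. This is the usual configuration in Assouad's method, where it gives a risk of order at least $\alpha N/n$.

\section{New finite de Finetti bounds from estimation}

Let $X_1^n$ be exchangeable, with $n\ge2$. For $0\le j<n$, let $Q_j$ be the conditional law of $X_n$ given $X_1^j$. Put
$$m=\lceil n/6\rceil,\qquad b=n-m,\qquad W=X_1^b .$$
Given $W$, let $Z_1,Z_2,\ldots$ be i.i.d.\ with law $Q_b$, independently of $X_{b+1}^n$. The Bayes risk of estimating the random law $Q_b$ from this artificial sample is
$$r_s:=\inf_{\hat Q}\E D\big(Q_b\|\hat Q(Z_1^s)\big)=I(W;Z_{s+1}|Z_1^s).$$
The infimum is attained by the conditional law of $Z_{s+1}$ given $Z_1^s$.

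\begin{theorem}
\label{thm:main}
Suppose $(s+1)r_s\le c<\infty$ for $0\le s\le m$. Then
\begin{equation}
\label{eq:learn}
\E D(Q_b\|Q_j)\le\frac{16c}{j+1},\qquad0\le j\le m.
\end{equation}
If $\mu_n$ is the average of the laws of $Q_m,\ldots,Q_{2m-1}$, then for all $k\le n/2$,
\begin{equation}
\label{eq:main}
D(P_k\|M_{k,\mu_n})\le288\,c\,\frac{k(k-1)}{n^2}.
\end{equation}
\end{theorem}

\begin{corollary}
\label{cor:class}
Let $\clQ$ be closed under mixtures, and suppose $Q_{n-1}\in\clQ$ almost surely. Then \eqref{eq:main} holds with $c=c_n(\clQ)$.
\end{corollary}

\begin{theorem}
\label{thm:converse}
For any $(N,\alpha)$-cube at sample size $n$, there is an exchangeable vector $X_1^n$ for which $Q_{n-1}$ lies in the cube almost surely and, for every $\mu$ and all $2\le k\le n$,
$$D(P_k\|M_{k,\mu})\ge\frac{\alpha^4}{800}\,N\,\frac{k(k-1)}{n^2},\qquad
\tv{P_k}{M_{k,\mu}}\ge2-\frac{Cn^2}{\alpha^8Nk^2}.$$
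Here $C$ is an absolute constant.
\end{theorem}

\noindent{\bf Remarks. }
\begin{enumerate}
\item Suppose $\clQ$ is closed under mixtures and contains a cube with $N$ of order $c_n(\clQ)$ and $\alpha$ of order one. Then its worst-case error has the exact order $c_n(\clQ)k^2/n^2$ for $2\le k\le n/2$. No converse is claimed for other families.
\item Lemma~\ref{lem:laplace} and Corollary~\ref{cor:class} recover the order of Theorem~\ref{thm:stam} for $k\le n/2$, with a larger constant. So the conditioning method of~\cite{BGK} does reach the rate $k^2/n^2$, and no sampling bound is needed. Conditioning first on the empirical measure leaves at most $n$ letters, and gives the order of Theorem~\ref{thm:gjk}.
\item The mixing measure does not depend on $k$. In Corollary~\ref{cor:class} it is a mixture of members of $\clQ$, so it inherits any smoothness that they have.
\item The bound~\eqref{eq:learn} says that the real coordinates teach us about $Q_b$ as quickly as the assumed rate for an independent sample, up to a constant. This is the main new step. The coordinates are not conditionally i.i.d., so an estimator designed for i.i.d.\ data carries no guarantee on them.
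\end{enumerate}

The proof compares the two samples through mutual information. Write
$$I_j=I(X_n;X_1^j),\qquad\delta_j=I_b-I_j=\E D(Q_b\|Q_j),\qquad0\le j\le b.$$
By exchangeability, $I_j$ is the information between any coordinate and any $j$ others. Also $I_b=r_0$. When $r_0<\infty$, the $\delta_j$ are finite and nonincreasing.

\begin{lemma}
\label{lem:compare}
Suppose $r_0<\infty$. If $a,s\ge0$, $1\le l\le m$ and $a+l-1\le b$, then
$$\sum_{j=a}^{a+l-1}\delta_j\le s\,\delta_a+l\,r_s .$$
\end{lemma}

\begin{proof}
Put $A=X_1^a$, $Z=Z_1^s$ and $Y_i=X_{b+i}$ for $1\le i\le l$. We bound $I(Y_i;A,Z)$ from both sides.

The vectors $Y_1^l$ and $Z$ are conditionally independent given $W$, and $A$ is a function of $W$. Moreover, $(W,Z,Y_i)$ has the same law as $(W,Z,Z_{s+1})$. Therefore
$$I(Y_i;A,Z)=I_b-I(Y_i;W|A,Z)\ge I_b-I(Y_i;W|Z)=I_b-r_s.$$
On the other hand, by the chain rule and exchangeability,
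$$I(Y_i;A,Z)\le I(Y_i;A,Y_1^{i-1},Z)=I_{a+i-1}+I(Y_i;Z|A,Y_1^{i-1}).$$
Combining these and summing over $i$ gives
$$\sum_{j=a}^{a+l-1}\delta_j\le l\,r_s+I(Y_1^l;Z|A).$$
Finally, by data processing and the conditional independence of the $Z_t$ given $W$,
$$I(Y_1^l;Z|A)\le I(W;Z|A)\le\sum_{t=1}^sI(W;Z_t|A)=s\,\delta_a.\qedhere$$
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
Let $u=\max_{0\le j\le m}(j+1)\delta_j$, which is finite because $\delta_0=r_0\le c$. Fix $j\le m$ and apply Lemma~\ref{lem:compare} with
$$a=\lfloor j/2\rfloor,\qquad l=a+1,\qquad s=\lfloor(a+1)/4\rfloor .$$
This is allowed since $l\le m$ and $a+l-1=2a\le j\le b$. Each term of the sum in the lemma is at least $\delta_j$, and $4s\le a+1\le4(s+1)$. Hence
$$(a+1)\delta_j\le\tfrac14(a+1)\delta_a+4(s+1)r_s\le\tfrac14u+4c.$$
Since $j+1\le2(a+1)$, we get $u\le u/2+8c$. This proves~\eqref{eq:learn}.

The rest is the averaging argument of~\cite{BGK}. Let $k\le n/2$. Since $m\le(n+5)/6$, the integer $3m+k-2$ is at most $n+\frac12$, so $2m+k-2\le b$. Fix $m\le j<2m$. Given $X_1^j$, each of the next $k$ coordinates has law $Q_j$. Writing $P_{k|j}$ for their conditional joint law, the chain rule gives
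$$\E D(P_{k|j}\|Q_j^k)=\sum_{i=0}^{k-1}(I_{j+i}-I_j).$$
The mean of $P_{k|j}$ is $P_k$. By the joint convexity of relative entropy,
\begin{align*}
D(P_k\|M_{k,\mu_n})
&\le\frac1m\sum_{i=0}^{k-1}\sum_{j=m}^{2m-1}(I_{j+i}-I_j)\\
&=\frac1m\sum_{i=0}^{k-1}\sum_{t=0}^{i-1}(I_{2m+t}-I_{m+t})
\le\frac{k(k-1)}{2m}\,\delta_m .
\end{align*}
By~\eqref{eq:learn}, this is at most $8ck(k-1)/m^2\le288\,ck(k-1)/n^2$.
\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor:class}]
The law $Q_b$ is the conditional mean of $Q_{n-1}$ given $W$, so it lies in $\clQ$ almost surely. Thus $r_s\le R_s(\clQ)$ for all $s$.
\end{proof}

For the converse we create a small negative correlation in each of the $N$ directions of the cube, which an i.i.d.\ mixture cannot reproduce. The weights~\eqref{eq:q} below use coin tosses with imaginary bias, in the spirit of the signed mixtures of~\cite{KS}. The test is a signed version of the collision statistics used in uniformity testing~\cite{Paninski}.

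\begin{proof}[Proof of Theorem~\ref{thm:converse}]
\emph{Construction.} Put $\tau=\gamma/2$, so that $\tau\le1/2$ and $np\tau^2=1/4$. For $K\ge0$, define a law on $\{-1,1\}^K$ by
\begin{equation}
\label{eq:q}
q_K(\varepsilon)=2^{-K}\,\frac{2+\cos\big(\tau\sum_i\varepsilon_i\big)}{2+\cos^K\tau}.
\end{equation}
Under uniform signs, the mean of $\varepsilon_1\cdots\varepsilon_r\,e^{\mathrm i\tau\sum_i\varepsilon_i}$ is $(\mathrm i\sin\tau)^r\cos^{K-r}\tau$. So $q_K$ has total mass one, and under $q_K$,
\begin{equation}
\label{eq:signs}
\E[\varepsilon_1\varepsilon_2]=-g(K-2)\sin^2\tau,\qquad
0\le\E[\varepsilon_1\varepsilon_2\varepsilon_3\varepsilon_4]\le\tau^4,
\end{equation}
where $g(t):=\cos^t\tau/(2+\cos^{t+2}\tau)$.

Give the $n$ coordinates i.i.d.\ labels in $\{0,1,\ldots,N\}$, each nonzero label having probability $2p$. Given the labels, and independently for each $j\ge1$, give the $K$ coordinates labelled $j$ signs with law $q_K$. Let $\xi_i\in V\cup\{0\}$ record the label and sign of coordinate $i$. Given $\xi_1^n$, draw the $X_i$ independently with laws $\nu_{\xi_i}$, where
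$$\nu_v=\frac{\phi_v}{p}\,\pi,\qquad\nu_0=\frac{1-\sum_v\phi_v}{1-2Np}\,\pi.$$
(If $2Np=1$, the label $0$ does not occur.) The vector $X_1^n$ is exchangeable.

\emph{Conditional laws.} Fix $\xi_1^{n-1}$, and suppose $K$ of these coordinates have label $j$, with signs summing to $T$. The conditional law of $\xi_n$ is proportional to a measure that gives mass $1-2Np$ to $0$ and mass
$$p\cdot\frac{2+\cos(\tau(T\pm1))}{2+\cos(\tau T)}\cdot\frac{2+\cos^K\tau}{2+\cos^{K+1}\tau}$$
to $(j,\pm1)$. The first ratio lies in $[1-\tau,1+\tau]$ and the second in $[1,1+\tau^2/4]$. So this mass is $p(1+\gamma\theta_{(j,\pm1)})$ with $|\theta_{(j,\pm1)}|\le1$. The law of $X_n$ given $\xi_1^{n-1}$ therefore has the form~\eqref{eq:cube}. Since $Q_{n-1}$ is a finite mixture of these laws, it lies in the cube.

\emph{The test.} Pass each of $X_1,\ldots,X_k$ independently through the channel that outputs $v\in V$ with probability $\phi_v(x)$, and outputs $0$ otherwise. Let $\zeta_{ij}=\pm1$ if the $i$th output is $(j,\pm1)$, and $\zeta_{ij}=0$ otherwise. Define
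$$\kappa_{ii'}=\sum_{j=1}^N\zeta_{ij}\zeta_{i'j},\qquad
\Lambda=-\sum_{i\ne i'}\big(\lambda\kappa_{ii'}+2\lambda^2\kappa_{ii'}^2\big),\qquad
\lambda=\frac{\alpha^2\gamma^2}{80}.$$
Lemma~\ref{lem:test} in the Appendix shows that $e^\Lambda$ has mean at most one if the inputs are i.i.d. The same then holds under every $M_{k,\mu}$. By data processing and the variational formula for relative entropy,
\begin{equation}
\label{eq:DV}
D(P_k\|M_{k,\mu})\ge\E\Lambda,
\end{equation}
where the expectation is under our construction.

If $\xi_i=v\in V$, the output is $v$ with probability $\alpha$ and is $0$ otherwise. If $\xi_i=0$, each $v\in V$ is output with probability $(1-\alpha)p/(1-2Np)$. Two facts follow. First, the output labels are i.i.d., each $j\ge1$ having probability $2p$, so that $\E\kappa_{12}^2=4Np^2$. Second, $\E[\zeta_{ij}|\xi_1^n]$ equals $\pm\alpha$ if $\xi_i=(j,\pm1)$, and is zero otherwise. By~\eqref{eq:signs},
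\begin{equation}
\label{eq:kappa}
\E\kappa_{12}=-4Np^2\alpha^2\sin^2\tau\;\E g(K'),\qquad K'\sim\mathrm{Bin}(n-2,2p).
\end{equation}
Now
$$\E g(K')\ge\tfrac13\big(1-2p(1-\cos\tau)\big)^{n-2}\ge\tfrac13(1-np\tau^2)=\tfrac14,$$
and $\sin^2\tau\ge\gamma^2/5$. Since $p\gamma^2=1/n$,
$$\E\Lambda\ge k(k-1)Np^2\Big(\frac{\lambda\alpha^2\gamma^2}{5}-8\lambda^2\Big)=\frac{\alpha^4}{800}\,N\,\frac{k(k-1)}{n^2}.$$
With~\eqref{eq:DV}, this is the first bound.

For the second, put $x=Nk^2/n^2$, so that $\E\Lambda\ge\alpha^4x/1600$. Lemma~\ref{lem:var} gives $\Var\Lambda\le Cx$. By Chebyshev's inequality, the event $\{\Lambda>\alpha^4x/3200\}$ has probability at least $1-C/(\alpha^8x)$ under $P_k$. By Markov's inequality applied to $e^\Lambda$, it has probability at most $e^{-\alpha^4x/3200}\le C/(\alpha^8x)$ under $M_{k,\mu}$. The channel cannot increase total variation, so the bound follows.
\end{proof}

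\section{Sharp bounds for smooth densities}
\label{s:smooth}

The Fisher information of a density $f$ on a Euclidean space is $J(f)=4\int|\nabla\sqrt f|^2$ if $\sqrt f$ belongs to the Sobolev space $H^1$, and is infinite otherwise. For an exchangeable vector with coordinates in $\R^d$ and a joint density, consider the condition
\begin{equation}
\label{eq:fisher}
\frac1nJ(X_1^n)\cdot\E|X_1-\E X_1|^2\le L .
\end{equation}
It is unchanged by a common translation or dilation of the coordinates. Bounds on moments and on Fisher information per coordinate are standard assumptions in the theory of Kac's chaos~\cite{HM}.

\begin{theorem}
\label{thm:fisher}
Let $L\ge1$ and $c_n=\min\big\{n,\,(n\sqrt L)^{d/(d+1)}\big\}$. There are constants $C$, $L_0$ and $n_0$, depending only on $d$, with the following properties.

\emph{(i)} For every exchangeable $X_1^n$ satisfying~\eqref{eq:fisher}, there is a $\mu_n$ such that, for all $k\le n/2$,
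\begin{equation}
\label{eq:upper}
D(P_k\|M_{k,\mu_n})\le C\,\frac{c_nk^2}{n^2}.
\end{equation}

\emph{(ii)} If $L\ge L_0$ and $n\ge n_0$, there is an exchangeable $X_1^n$ satisfying~\eqref{eq:fisher} such that, for every $\mu$ and all $2\le k\le n$,
\begin{equation}
\label{eq:lower}
D(P_k\|M_{k,\mu})\ge\frac{c_nk^2}{Cn^2},\qquad\tv{P_k}{M_{k,\mu}}\ge2-\frac{Cn^2}{c_nk^2}.
\end{equation}
\end{theorem}

For $\beta>0$, let $\|f\|_{C^\beta}$ be the usual H\"older norm on $[0,1]^d$. It is the largest supremum norm of the derivatives of order at most $t=\lceil\beta\rceil-1$, plus the largest $(\beta-t)$-H\"older seminorm of those of order $t$. For $B>1$, let $\clH$ be the family of densities on $[0,1]^d$ with $f\ge1/B$ and $\|f\|_{C^\beta}\le B$.

\begin{theorem}
\label{thm:holder}
Let $c_n=n^{d/(2\beta+d)}$. There are constants $C$ and $n_0$, depending only on $d,\beta,B$, with the following properties. Every exchangeable $X_1^n$ with $Q_{n-1}\in\clH$ almost surely satisfies~\eqref{eq:upper} for some $\mu_n$ and all $k\le n/2$. If $n\ge n_0$, one such vector satisfies~\eqref{eq:lower} for every $\mu$ and all $2\le k\le n$.
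\end{theorem}

\noindent{\bf Remarks. }
\begin{enumerate}
\item Both theorems identify a threshold at $k=n/\sqrt{c_n}$. Far below it, the worst-case error tends to zero in relative entropy, and hence in total variation. Far above it, the worst-case total variation error tends to its maximum value.
\item For fixed $L\ge L_0$, the threshold in Theorem~\ref{thm:fisher} has order $n^{(d+2)/(2d+2)}$. In Theorem~\ref{thm:holder} it has order $n^{(4\beta+d)/(4\beta+2d)}$. Thus the dimension does matter once the density is regular, and the exponent $1/2$ of Theorem~\ref{thm:gjk} is the limit as $d\to\infty$.
\item In Theorem~\ref{thm:holder}, $c_n/n=n^{-2\beta/(2\beta+d)}$ is the classical minimax rate for $\clH$~\cite{YB}. As $\beta$ varies, every exponent between those of Theorems~\ref{thm:stam} and~\ref{thm:gjk} occurs.
\end{enumerate}

In the proofs, $C$ may change from line to line. We fix a smooth nonzero function $\phi:\R^d\to[0,1]$ with compact support in $(0,1)^d$. Given a box divided into $\ell^d$ congruent cubical cells, with $\ell$ even, the \emph{bumps} $\phi_v$ are the rescaled copies of $\phi$ in these cells. If $\pi$ has constant density on the box and $p\ge1/n$, they define a cube with $2N=\ell^d$ and $\alpha=\int\phi^2/\int\phi$.

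\begin{proof}[Proof of Theorem~\ref{thm:fisher}]
(i) If $L^{d/2}\ge n$, then $c_n=n$ and Theorem~\ref{thm:gjk} applies. Otherwise put $\epsilon=(L^{d/2}/n)^{1/(d+1)}<1$, so that
$$c_n=n\epsilon=(\sqrt L/\epsilon)^d .$$
Normalise so that $\E X_1=0$ and $\E|X_1|^2=1$. By exchangeability and the convexity of Fisher information,
$$\E J(Q_b)\le\E J(Q_{n-1})=J(X_1^n)/n\le L .$$

Partition $\R^d$ into cells of side $w=\sqrt{\epsilon/L}\le1$, centred at the points $z\in w\mathbb Z^d$. The uniform law $\lambda$ on a cell satisfies the logarithmic Sobolev inequality
$$\int h^2\log\frac{h^2}{\int h^2\,d\lambda}\,d\lambda\le w^2\int|\nabla h|^2\,d\lambda,\qquad h\in H^1,$$
which follows by tensorisation from the inequality on an interval~\cite{BGL}. Let $\bar f$ be obtained by averaging a density $f$ over each cell. Taking $h=\sqrt f$ and summing over the cells gives $D(f\|\bar f)\le w^2J(f)$.

Estimate the cell probabilities by Lemma~\ref{lem:laplace} with weights $\omega_z=e^{-\epsilon|z|^2}$, and let $\hat f$ be the resulting density, constant on each cell. Then $D(f\|\hat f)=D(f\|\bar f)+D(\bar f\|\hat f)$. Also
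$$\Omega\le\Big(1+\frac{2}{w\sqrt\epsilon}\Big)^d\le3^dc_n,$$
and $|z|^2\le2|x|^2+d$ for $x$ in the cell of $z$. Taking $f=Q_b$, whose mean is the law of $X_1$, we obtain
$$r_s\le w^2L+\frac{3^dc_n}{s+1}+(2+d)\epsilon .$$
So $(s+1)r_s\le(3+d+3^d)c_n$ for all $s<n$, and Theorem~\ref{thm:main} applies.

(ii) Fix a smooth density $u$ supported in $[1,4]^d$ and equal to a constant $u_0>0$ on $[2,3]^d$. For $\epsilon\in(0,1]$, put $\rho=\epsilon^{-1/2}$ and
$$\pi(x)=(1-\epsilon)\,u(-x)+\epsilon\rho^{-d}u(x/\rho).$$
Then $J(\pi)\le J(u)<\infty$ and $\int|x|^2\pi\le C$. Place $\ell^d$ bumps in the box $[2\rho,3\rho]^d$, where $\pi$ is constant. Take $\ell$ to be the largest even integer with $4\ell^d\le n\epsilon u_0\int\phi$. Provided $n\epsilon$ exceeds a constant depending on $d$, we have $\ell\ge2$, and $N$ is of order $n\epsilon$. Also $p=\epsilon u_0\ell^{-d}\int\phi\ge4/n$, so $\gamma\le1/2$.

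A member of this cube is $f=h\pi/\int h\pi$, where $1/2\le h\le3/2$. The gradient of $h$ vanishes outside the box and is at most $C\ell/\rho$ inside it. Hence $\int|x|^2f\le C$ and
$$J(f)\le C\Big(J(\pi)+\int|\nabla h|^2\pi\Big)\le C(1+\epsilon^2\ell^2)\le C\big(1+(n\epsilon^{d+1})^{2/d}\big).$$
The vector constructed in Theorem~\ref{thm:converse} has a smooth, compactly supported density, and $J(X_1^n)/n=\E J(Q_{n-1})$. So the left side of~\eqref{eq:fisher} is at most $C_1\big(1+(n\epsilon^{d+1})^{2/d}\big)$, for some $C_1\ge1$ depending only on $d$. Choose
$$L_0=2C_1,\qquad\epsilon=\min\Big\{1,\,\big((L/L_0)^{d/2}/n\big)^{1/(d+1)}\Big\}.$$
Then~\eqref{eq:fisher} holds for $L\ge L_0$. Moreover, $n\epsilon$ is of order $c_n$ and is at least $n^{d/(d+1)}$, so the proviso above holds for $n\ge n_0$. Theorem~\ref{thm:converse} now gives~\eqref{eq:lower}.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:holder}]
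The family $\clH$ is convex and compact in the supremum norm, so it is closed under mixtures. By the theorem of Kolmogorov and Tikhomirov~\cite{KT}, it has an $\eta$-net in that norm consisting of at most $\exp(C\eta^{-d/\beta})$ of its members, for $0<\eta\le1$. For $f,f'\in\clH$,
$$D(f\|f')\le\int\frac{(f-f')^2}{f'}\le B\|f-f'\|_\infty^2 .$$
Theorem~\ref{thm:yb} with $\eta=n^{-\beta/(2\beta+d)}$ gives $c_n(\clH)\le Cc_n$. Corollary~\ref{cor:class} then gives the upper bound.

For the lower bound, let $\pi$ be uniform on $[0,1]^d$ and place $\ell^d$ bumps in this box. Then $p=\ell^{-d}\int\phi$ and, for all $\theta\in[-1,1]^V$,
$$\Big\|\gamma\sum_v\theta_v\phi_v\Big\|_{C^\beta}\le C\gamma\ell^\beta\le C\big(\ell^{2\beta+d}/n\big)^{1/2}.$$
Let $\ell$ be the largest even integer not exceeding $\eta_0n^{1/(2\beta+d)}$. If $\eta_0=\eta_0(d,\beta,B)$ is small enough, then $\gamma\le1$ and the normalised densities~\eqref{eq:cube} all lie in $\clH$, because $B>1$. For $n\ge n_0$, $N$ is of order $c_n$, and Theorem~\ref{thm:converse} applies.
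\end{proof}

\appendix
\section{Appendix}

We prove the two properties of the statistic $\Lambda$ used for Theorem~\ref{thm:converse}, keeping the notation of that proof.

\begin{lemma}
\label{lem:test}
If the $k$ channel outputs are i.i.d., with any common law, then $\E e^\Lambda\le1$.
\end{lemma}

\begin{proof}
Let $K_j=\sum_i\zeta_{ij}^2$ and $T_j=\sum_i\zeta_{ij}$. Then
$$\Lambda=\sum_{j=1}^N\big[\lambda(K_j-T_j^2)-2\lambda^2K_j(K_j-1)\big].$$
Given the output labels, the $T_j$ are independent, and $T_j$ is a sum of $K_j$ i.i.d.\ signs. So it suffices to show that a sum $T$ of $K$ i.i.d.\ signs satisfies
$$\E e^{-\lambda T^2}\le\exp\big(-\lambda K+2\lambda^2K(K-1)\big).$$
For $K\le1$ this is an equality, so let $K\ge2$.

Suppose each sign is positive with probability $t\in(0,1)$. The likelihood ratio of $|T|$ relative to the case $t=1/2$ is a constant multiple of $\cosh\big(\frac T2\log\frac t{1-t}\big)$, which is nondecreasing in $|T|$. Hence $\E e^{-\lambda T^2}$ is largest at $t=1/2$. By continuity, this also covers $t=0$ and $t=1$. At $t=1/2$,
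$$\E e^{-\lambda T^2}\le1-\lambda K+\frac{\lambda^2}{2}(3K^2-2K)\le1-\lambda K+2\lambda^2K(K-1),$$
and the claim follows from $1+y\le e^y$.
\end{proof}

\begin{lemma}
\label{lem:var}
For the vector constructed in the proof of Theorem~\ref{thm:converse}, $\Var\Lambda\le CNk^2/n^2$, where $C$ is an absolute constant.
\end{lemma}

\begin{proof}
We bound the covariances of the $\kappa_{ii'}$ according to the number of shared indices. We already have $\E\kappa_{12}^2=4Np^2$. The conditional mean $\E[\zeta_{1j}^2|\xi_1^n]$ depends only on the label of $\xi_1$, so~\eqref{eq:signs} gives
$$|\E\kappa_{12}\kappa_{13}|=\Big|\sum_j\E\zeta_{1j}^2\zeta_{2j}\zeta_{3j}\Big|\le N(2p)^3\tau^2 .$$

Next consider $\E\kappa_{12}\kappa_{34}=\sum_{j,l}\E\zeta_{1j}\zeta_{2j}\zeta_{3l}\zeta_{4l}$. By~\eqref{eq:signs}, each term with $j=l$ is at most $(2p)^4\tau^4$. Each term with $j\ne l$ equals
$$(2p)^4\alpha^4\sin^4\tau\;\E\big[g(K_j'')g(K_l'')\big],$$
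where $K_j''$ counts the label $j$ among $\xi_5,\ldots,\xi_n$. The function $g$ is decreasing, and the conditional law of $K_l''$ decreases stochastically as $K_j''$ increases. So the last expectation is at most $(\E g(K_j''))^2$. Also $g\le1/2$ and $0\le g(t)-g(t+1)\le\tau^2/4$. Adding two trials to the binomial therefore gives $\E g(K_j'')\le\E g(K')+p\tau^2$, and
$$(\E g(K_j''))^2\le(\E g(K'))^2+1/n .$$
Comparing with~\eqref{eq:kappa}, and using $N\le1/(2p)\le n$,
$$\operatorname{Cov}(\kappa_{12},\kappa_{34})\le(2p)^4\tau^4\big(N+N^2/n\big)\le2N(2p)^4\tau^4 .$$
Since $kp\gamma^2\le1$, these bounds give
$$\Var\sum_{i\ne i'}\kappa_{ii'}\le CN\big(k^2p^2+k^3p^3\gamma^2+k^4p^4\gamma^4\big)\le CNk^2p^2 .$$

The variable $\kappa_{ii'}^2$ is the indicator that two i.i.d.\ output labels are equal and nonzero. Hence
$$\Var\sum_{i\ne i'}\kappa_{ii'}^2\le CN(k^2p^2+k^3p^3)\le CNk^2p^2\gamma^{-2}.$$
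Finally, $\lambda\le\gamma^2\le1$, so $\Var\Lambda\le CNk^2p^2\gamma^4=CNk^2/n^2$.
\end{proof}

\end{document}
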